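# Noise Limits of Koopman-Equivariant Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman-equivariant Gaussian processes (KE-GPs) forecast a dynamical system from its recent past, and have been observed to cope well with noise in that past. We determine how far this robustness extends when states are measured with independent Gaussian noise. For a measure-preserving flow on a compact set, sampled at a fixed rate, the best KE-GP forecast from an unlimited history has vanishing error exactly when the observable has singular Koopman spectrum. At long lead times, its error tends to the mass of the absolutely continuous part.

On an analytic band of cycles with varying period, as in the predator–prey model, an oscillating observable can be forecast for a time of order exactly $\log\nu$ at $\nu$ samples per unit time, however long the history. On such bands, squaring the kernel removes the obstruction. With $H$ equispaced samples in a window of length $\tau\in[1,H]$, the horizon becomes $\tau\log H$, up to a factor $\log\log H$. For the $q$-th power, $q\ge2$, and suitably placed samples, it is $\tau\min\{q,\sqrt H\}$, up to a factor $\log H$.

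The error lower bounds hold for every bounded base kernel, set of eigenvalues and training set. The attainability results concern what the model can represent with sufficiently many modes.

## 1 INTRODUCTION

The past of a trajectory can help a forecaster in two ways. It supplies features adapted to the dynamics, and it allows measurement noise to be averaged out. The KE-GP of Bevanda et al. (2025) is designed for the first purpose, and its predator–prey experiment suggests that it also serves the second. We ask how much noise it can remove when training data and modes are unlimited.

**Koopman-equivariant kernels.** A KE-GP averages a base kernel along the past trajectory with exponential weights, following Koopman kernel regression (Bevanda et al., 2023). Its forecasts are linear time-invariant (LTI), and its posterior has a closed form. The existing theory establishes universality for exact trajectories and bounds the information gain. Sharp information gain rates are now available for common stationary kernels (Janz et al., 2026). Such bounds control estimation error, whereas the obstruction found here is an approximation error that more training data cannot reduce.

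**Prediction from long histories.** Koltai and Kunde (2023) characterize when a linear filter predicts a fixed, noise-free observable from its infinite past. With noise, unrestricted filters can recover zero-entropy signals (Furstenberg, 1967; Lev et al., 2015). A KE-GP lies between these classes: it applies an arbitrary nonlinear function to each measurement and then adds the results. We are not aware of earlier lower bounds for this class on noisy deterministic dynamics.

In this work, we identify the part of the Koopman spectrum on which such forecasts can remove noise. For oscillators, we find their optimal horizon and show what is gained by taking powers of the kernel (Table 1).

*Table 1: Forecast horizons on an analytic band of cycles with varying period. The middle column holds for every sampling schedule of peak rate $\nu$ (first row), or with $H$ samples in a window $\tau\ge1$ (other rows). The last column holds for large $\nu$ or $H$, on the schedules specified in Theorems 4.1 and 5.1.*

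| Model | Phase is lost beyond | Accurate up to |
|---|---|---|
| KE-GP, any history length | $C\log(2\nu)$ | $c\log\nu$ |
| Squared kernel | $C\tau\log(eH)$ | $c\tau\log H/\log\log H$ |
| $q$-th power, $q\ge2$ | $C\tau\min\{q\log(eH),\sqrt H\}$ | $c\tau\min\{q,\sqrt H\}$ |
| Unrestricted | $C\tau\sqrt H$ | $c\tau\sqrt H$ |

**Organization.** Section 2 states the problem. Section 3 gives the spectral characterization, Section 4 the horizon for oscillators, and Section 5 the results for kernel powers. Further related work and all proofs are in the supplement.

**Notation.** The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to complex $L^2(\mu)$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Positive constants $c,C$ may change from line to line. They depend only on the system, the noise level, the observable and the requested accuracy.

## 2 PROBLEM SETTING

### 2.1 System Class & Noise Model

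Throughout, we assume:

**(MP)** $(F_t)_{t\in\mathbb R}$ is a continuous flow on a compact set $X\subset\mathbb R^n$, and it preserves a probability measure $\mu$.

The Koopman operators $U_tg=g\circ F_t$ are then unitary. Each $g\in L^2(\mu)$ has a spectral measure $\Sigma_g$, defined by $\langle U_tg,g\rangle=\int e^{it\eta}\,d\Sigma_g(\eta)$. It splits orthogonally as $g=g_{\rm s}+g_{\rm ac}$, where the two parts have singular and absolutely continuous spectral measures. Eigenfunctions count as singular.

A *schedule* is a nonempty set of lags $S\subset[0,\infty)$. We write $H=|S|$, and call $\sup_r|S\cap[r,r+1)|$ its *peak rate*. The forecaster observes

$$z_s=F_{-s}(x)+\sigma\xi_s,\qquad s\in S,$$

where $x\sim\mu$, $\sigma>0$, and the $\xi_s\sim\mathcal N(0,I_n)$ are independent of each other and of $x$. The target is $h(F_tx)$, for a fixed $h\in L^2(\mu)$ and a lead time $t\ge0$. The test history is independent of the training data, on which we condition.

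### 2.2 Koopman-Equivariant Regression

Fix a finite schedule, eigenvalues $\lambda_1,\dots,\lambda_D\in\mathbb C$, quadrature weights $w_s$, and a bounded measurable base kernel $k_g$ on $\mathbb R^n$. The model of Bevanda et al. (2025), with its time average evaluated on the samples, is

$$y(t,z)=\sum_{j=1}^De^{\lambda_jt}\sum_{s\in S}w_se^{\lambda_js}g_j(z_s),\qquad g_j\sim\mathcal{GP}(0,k_g)\ \text{independent}.\tag{1}$$

Let $k_1=k^{\rm KE}$ be its covariance, and put $k_q=(1+k^{\rm KE})^q$ for $q\ge2$. These kernels still give closed-form posteriors and LTI forecasts, whose eigenvalues are sums of at most $q$ of the $\lambda_j$. Exact posterior means lie in the reproducing kernel Hilbert space (RKHS) of the kernel. So do variational means based on inducing trajectories.

### 2.3 Problem Statement

With $\sigma=0$ and $0\in S$, the target is a function of $z_0$, and there is no approximation error. For $\sigma>0$ we ask three questions.

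- **(N) Noise floor.** For which observables does a long history drive the error to zero?
- **(L) Lead time.** How far ahead can the model see at a given sampling rate?
- **(R) Repair.** How much do the kernels $k_q$ improve on $k^{\rm KE}$?

## 3 THE NOISE FLOOR OF KOOPMAN-EQUIVARIANT FORECASTS

### 3.1 Interaction Order

**Definition 3.1 (Order).** A forecast has *order* $q$ if it is a finite sum $\hat y=\sum_{A\subset S,\,|A|\le q}G_A((z_s)_{s\in A})$ of square-integrable terms. The best error at this order is

$$R_q(t,S)=\inf_{\hat y\text{ of order }q}\mathbb E\,|h(F_tx)-\hat y|^2 .$$

The infimum allows full knowledge of the system, and $q=H$ places no restriction on the forecast.

**Lemma 3.2 (Kernel powers and order).** *Let $S$ be finite and fix $t$.*

1. *Every function in the RKHS of $k_q$ has mean squared error at least $R_q(t,S)$.*
2. *Suppose that $k_g$ is squared exponential, all $w_s\ne0$, and the matrix $[e^{\lambda_js}]_{j,s}$ has rank $H$. Then the infimum of the error over this RKHS equals $R_q(t,S)$.*

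The rank condition holds almost surely when $D\ge H$ eigenvalues are drawn independently from a density, as in the spectral hyperprior of Bevanda et al. (2025). Thus $R_1$ is exactly the limit of what a KE-GP can represent.

### 3.2 A Spectral Characterization

**Theorem 3.3 (Noise floor).** *Assume (MP).*

1. *Let $\nu<\infty$, and let $S$ range over all finite or infinite schedules of peak rate at most $\nu$. Then*
$$\liminf_{t\to\infty}\ \inf_S R_1(t,S)\ge\|h_{\rm ac}\|^2 .$$
*If $h_{\rm ac}\ne0$, then also $\inf_{t\ge0}\inf_SR_1(t,S)>0$.*
2. *If $S=\{0,\Delta,2\Delta,\dots\}$ with $\Delta>0$, then $R_1(t,S)\le\|h_{\rm ac}\|^2$ for every $t\ge0$.*

This answers (N). With an unlimited regular history, $R_1(t,S)=0$ if and only if $h_{\rm ac}=0$, and $R_1(t,S)\to\|h_{\rm ac}\|^2$ as $t\to\infty$. The limit is the same for every $\sigma>0$. Although the model is motivated by eigenfunctions, it also filters singular continuous components perfectly.

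## 4 ANALYSIS OF THE FORECAST HORIZON

Absolutely continuous spectrum does not require chaos. It arises whenever neighbouring cycles have different periods.

**(TW)** *Twist.* There are an interval $\Omega=[\omega_-,\omega_+]$ with $0<\omega_-<\omega_+$ and a real-analytic embedding $\Phi$ of a neighbourhood of $\mathbb T\times\Omega$ into $\mathbb R^n$ such that
$$X=\Phi(\mathbb T\times\Omega),\qquad F_t\Phi(\theta,\omega)=\Phi(\theta+\omega t,\omega).$$
In these coordinates, $d\mu=\varrho(\omega)\,d\omega\,d\theta/2\pi$, with $\varrho$ bounded above and below by positive constants.

In the Lotka–Volterra predator–prey system, the period is an analytic and strictly monotone function of the first integral (Waldvogel, 1986). Its derivative can therefore vanish only on a discrete set of cycles. Every closed band of cycles that avoids these and the equilibrium satisfies (TW).

Write $h=\sum_kh_k(\omega)e^{ik\theta}$. The $k$-th term has frequencies $k\omega$, so $h_{\rm s}=h_0(\omega)$ and $h_{\rm ac}=h-h_0$. Hence $\|h_{\rm ac}\|^2$ is the error of a forecaster that knows the cycle but not the phase.

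**Theorem 4.1 (Logarithmic horizon).** *Assume (TW) and fix $\varepsilon>0$. There are $c,C>0$ with the following properties.*

1. *For every finite or infinite schedule of peak rate at most $\nu$,*
$$t\ge C\log(2\nu)\quad\Longrightarrow\quad R_1(t,S)\ge\|h_{\rm ac}\|^2-\varepsilon .$$
2. *For every integer $\nu\ge C$ and $S=\{0,1/\nu,2/\nu,\dots\}\cap[0,\log\nu]$,*
$$t\le c\log\nu\quad\Longrightarrow\quad R_1(t,S)\le\varepsilon .$$

This answers (L). If $h_{\rm ac}\neq0$, reaching lead time $t$ takes $e^{\Theta(t)}$ measurements, even though trajectories separate only linearly. A longer history cannot replace a higher sampling rate.

**Remark 4.2 (Other test distributions).** If the test state has law $\mu'\ge\alpha\mu$, every error is at least $\alpha$ times its value under $\mu$. The lower bounds therefore extend, with a factor $\alpha$, to states drawn uniformly from a box that contains a planar band.

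## 5 POWERS OF KOOPMAN-EQUIVARIANT KERNELS

A product of two features can extrapolate the phase without estimating the frequency. Indeed, if $\theta_t$ is the phase at time $t$, then $\theta_t=2\theta_{-s}-\theta_{-2s-t}$ for every $s$. Averaging over $s$ then removes the noise.

**Theorem 5.1 (Horizon at order $q$).** *Assume (TW) and fix $\varepsilon>0$. There are $c,C>0$ such that the following hold for all $\tau\ge1$.*

1. *For every $q\ge1$ and every schedule of $H$ lags in $[0,\tau]$,*
$$t\ge C\tau\min\{q\log(eH),\sqrt H\}\quad\Longrightarrow\quad R_q(t,S)\ge\|h_{\rm ac}\|^2-\varepsilon .$$
2. *If $H\ge C$, $\Delta=\tau/H\le1$ and $S=\{0,\Delta,\dots,(H-1)\Delta\}$, then*
$$t\le c\tau\,\frac{\log H}{\log\log H}\quad\Longrightarrow\quad R_2(t,S)\le\varepsilon .$$
3. *If $H\ge C$, $2\le q\le H$ and $t\le c\tau q\sqrt{\log(1+H/q^2)}$, then $R_q(t,S)\le\varepsilon$ for some schedule of $H$ lags in $[0,\tau]$, which may depend on $t$.*

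This answers (R). At one sample per unit time, the horizon of $k^{\rm KE}$ stays bounded as $H\to\infty$, while that of $(1+k^{\rm KE})^2$ grows faster than $H$.

Since $q^2\log(1+H/q^2)\ge(\log2)\min\{q^2,H\}$, parts 1 and 3 agree up to a factor $\log H$. For $q\ge\sqrt H$ they agree up to constants. Thus order $\sqrt H$ suffices to match the unrestricted horizon $\tau\sqrt H$, and order $c\sqrt H/\log H$ is necessary.

Part 1 also covers unnormalized signature kernels truncated at level $q$ (Király and Oberhauser, 2019), whose forecasts have order at most $2q$.

## 6 CONCLUSION

At a fixed sampling rate, a KE-GP can remove input noise exactly on the singular Koopman spectrum. On analytic oscillators with varying period, its horizon is logarithmic in the sampling rate. No choice of base kernel, eigenvalues or training set changes this, while squaring the kernel removes the noise floor on these oscillators.

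The results are asymptotic and do not conflict with good performance over a few periods. They assume Gaussian noise on the full state, and they do not apply to $k^{\rm KE}$ if the history is first denoised by another method. The attainability statements treat one lead time at a time and do not bound the training data needed. The logarithmic gaps in Theorem 5.1 remain open.

---

# Supplementary Materials

Appendix A gives further related work and credits the techniques used. Appendix B contains the proofs.

## A EXPANDED RELATED WORK

**Linear prediction and filtering.** For one fixed function applied to every measurement, the dichotomy in Theorem 3.3 is classical Kolmogorov–Szegő prediction theory for a signal in white noise. Lev et al. (2015, Theorem 4.1) prove a related result: signals with spectrum in a prescribed set can be recovered exactly when the set is Lebesgue null. Our lower bound is uniform over all nonlinear functions, chosen separately at each lag, and over all schedules of bounded rate. Its summability step is the one in Rosenblum's (1957) lemma from scattering theory.

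**Learning from noisy dynamics.** Steinwart and Anghel (2009) prove consistency of kernel forecasters under observation noise. The noise lower bounds of Dogariu et al. (2025) come from unseen disturbances and apply to every algorithm. Our systems have no disturbances, and the bounds separate classes of forecasters.

**Low-order statistics.** Order is the coordinate degree of Hopkins (2018) and Kunisky (2024), who study hypothesis testing. Lemma B.1 combines their decomposition of the likelihood ratio with the Hammersley–Chapman–Robbins argument, at a complex shift. Logarithmic rates are familiar from regression with Gaussian input errors (Fan and Truong, 1993). Estimating a polynomial approximant without bias follows Cai and Low (2011), and products of delayed samples are standard in frequency estimation (Kay, 1989).

## B PROOFS OF THEORETICAL RESULTS

### B.1 Technical Lemmas

Let $M(x)$ and $V(x)$ be the mean and variance of $\hat y$ given $x$. Then

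$$\mathbb E|h(F_tx)-\hat y|^2=\|U_th-M\|^2+\int V\,d\mu .\tag{2}$$

In lower bounds, we may take $S$ finite and the $G_A$ bounded, by density. In upper bounds, we may replace $h$ by a close approximation, because $\sqrt{R_q(t,S)}$ is 1-Lipschitz in $h$. An auxiliary accuracy $\delta$ is always fixed in terms of $\varepsilon$, and constants in $O(\delta)$ do not depend on $\delta$.

For $G:\mathbb R^n\to\mathbb C$, define

$$PG(u)=\mathbb E\,G(u+\sigma\xi),\qquad \operatorname{sd}(G)^2=\int\operatorname{Var}G(u+\sigma\xi)\,d\mu(u).$$

Every polynomial $p$ equals $PG$ for the polynomial

$$G(z)=\mathbb E\,p(z+i\sigma\xi'),\qquad\xi'\sim\mathcal N(0,I_n),\tag{3}$$

because $\xi_1+i\xi_1'$ has vanishing moments of every positive order.

We use the following standard facts (Timan, 1963).

**(J)** On a fixed cube, an $L$-Lipschitz function is uniformly within $CL/d$ of a polynomial of degree $d\ge1$. A polynomial of degree $d$ that is bounded by 1 on the cube has coefficients at most $C^d$.

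**Lemma B.1 (Growth of the mean).** *Let $\hat y$ have order $q$ on $H$ lags, with bounded terms. For $u\in\mathbb R^{nH}$, let $\tilde M(u)$ and $\tilde V(u)$ be the mean and variance of $\hat y(u+\sigma\xi)$. Then $\tilde M$ extends to an entire function. If $\zeta\in\mathbb C^{nH}$ and $|\zeta_s-u_s|\le\sigma\kappa$ for all $s$, then*

$$|\tilde M(\zeta)-\tilde M(u)|^2\le\tilde V(u)\min\{e^{H\kappa^2},(He^{\kappa^2})^q\}.$$

*Proof.* For $d\in\mathbb C^n$, put $\Lambda_d(\xi)=\exp(d\cdot\xi/\sigma-d\cdot d/2\sigma^2)$, with the bilinear dot product. Then $\mathbb E\Lambda_d=1$ and $\mathbb E|\Lambda_d|^2=e^{|d|^2/\sigma^2}$. Write $\Lambda_s=\Lambda_{\zeta_s-u_s}(\xi_s)$. For real $\zeta$, a change of measure gives

$$\tilde M(\zeta)=\mathbb E\Big[\hat y(u+\sigma\xi)\prod_s\Lambda_s\Big],$$

and the right side is entire in $\zeta$.

Expand $\prod_s\Lambda_s=\sum_A\prod_{s\in A}(\Lambda_s-1)$. The summands are orthogonal. The empty set contributes $\tilde M(u)$. Sets with $|A|>q$ contribute zero, because each term of $\hat y$ omits some $s\in A$. With $a=e^{\kappa^2}-1$, Cauchy–Schwarz gives

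$$|\tilde M(\zeta)-\tilde M(u)|^2\le\tilde V(u)\sum_{k=1}^q\binom Hka^k .$$

The sum is at most $(1+a)^H$ and at most $(1+Ha)^q$. ∎

For $v$ with zero mean, let $\beta(v)$ be the least constant such that $|\langle v,PG\rangle|\le\beta(v)\operatorname{sd}(G)$ for all bounded $G$.

**Lemma B.2 (Dual bound).** *For every nonzero $v\in L^2(\mu)$ with zero mean,*

$$R_1(t,S)\ge\frac{|\langle v,h\rangle|^2}{\|v\|^2+\sum_{s\in S}\beta(U_{t+s}v)^2}.\tag{4}$$

*Moreover, there is a random function $f\in L^2(\mu)$, not depending on $v$, with $\mathbb E\|f\|^2<\infty$ and $\beta(v)^2\le\mathbb E|\langle v,f\rangle|^2$.*

*Proof.* For $\hat y=\sum_sG_s(z_s)$ we have $M=\sum_sU_{-s}PG_s$. Independence of the noise and invariance of $\mu$ give $\int V\,d\mu=\sum_s\operatorname{sd}(G_s)^2$. Also,

$$|\langle v,h\rangle|=|\langle U_tv,U_th\rangle|\le\|v\|\,\|U_th-M\|+\sum_s\beta(U_{t+s}v)\operatorname{sd}(G_s).$$

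Cauchy–Schwarz and (2) yield (4).

Now take $u\sim\mu$ and $\xi\sim\mathcal N(0,I_n)$ independently, and set $f(x)=\Lambda_{x-u}(\xi)$. Then $\mathbb E\|f\|^2\le e^{\operatorname{diam}(X)^2/\sigma^2}$, and

$$PG(x)-PG(u)=\mathbb E_\xi\big[(G(u+\sigma\xi)-PG(u))f(x)\big].$$

Pair this identity with $v$, which annihilates the constant $PG(u)$. Averaging over $u$ and applying Cauchy–Schwarz proves the second claim. ∎

**Lemma B.3 (Test functions).** *Assume (TW) and fix $\delta>0$. There are $C$ and functions $v_1,v_2,\dots$, with zero mean on every cycle and $\|v_m-h_{\rm ac}\|\le\delta$, for which the following holds.*

*Let $0<\rho\le1$. Suppose that $g(\theta,\cdot)$ extends holomorphically to the complex $\rho$-neighbourhood of $\Omega$, with $|g(\theta,\omega')|\le W(\theta,\omega)$ whenever $\omega\in\Omega$ and $|\omega'-\omega|<\rho$. Then, for all $r>0$ and $m\ge1$,*

$$|\langle U_rv_m,g\rangle|\le C\Big(\frac{Cm}{\rho r}\Big)^m\|W\|.$$

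*Proof.* Choose $K$ and polynomials $c_k$ such that $v=\varrho^{-1}\sum_{0<|k|\le K}c_k(\omega)e^{ik\theta}$ is within $\delta/2$ of $h_{\rm ac}$.

For small $d>0$, convolve the indicator of $[\omega_-+d/2,\omega_+-d/2]$ with $m+1$ centred uniform densities of width $d/4m$. The result $\chi_m$ is $C^m$, takes values in $[0,1]$, and is supported inside $\Omega$. It equals 1 on $[\omega_-+d,\omega_+-d]$, and $|\chi_m^{(j)}|\le(8m/d)^j$ for $j\le m$. These are the usual cutoffs of Hörmander (1983, §1.4).

Fix $d$ so small that $v_m=\chi_mv$ is within $\delta/2$ of $v$ for every $m$. Then

$$\langle U_rv_m,g\rangle=\sum_{0<|k|\le K}\iint e^{ik\theta}e^{ikr\omega}\,c_k\chi_m\,\bar g\;d\omega\,\frac{d\theta}{2\pi}.$$

For $j\le m$ we have $|(c_k\chi_m)^{(j)}|\le C(Cm)^j$. Cauchy's estimate gives $|\partial_\omega^jg|\le j!\rho^{-j}W\le(m/\rho)^jW$. By Leibniz' rule,

$$|\partial_\omega^m(c_k\chi_m\bar g)|\le C(Cm+m/\rho)^mW .$$

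Integrate by parts $m$ times in $\omega$. Since $\varrho$ is bounded below, $\iint W\le C\|W\|$, and the claim follows. ∎

**Lemma B.4 (Deconvolution).** *Let $L\ge1$, and let $\phi:X\to\mathbb C$ be bounded by $A$ and $AL$-Lipschitz. For $\delta\in(0,1)$, there is a polynomial $G$ such that, for all $u\in X$,*

$$|PG(u)-\phi(u)|\le\delta,\qquad\mathbb E|G(u+\sigma\xi)|^2\le(CL)^{CL}.$$

*Here $C$ depends only on $A,\delta,X,\sigma$.*

*Proof.* Extend $\phi$ to a cube containing $X$, increasing both bounds by at most a constant factor. By (J), it is within $\delta$ of a polynomial $p$ of degree $d\le CL$ with coefficients at most $C^d$. Define $G$ by (3). Jensen's inequality gives

$$\mathbb E|G(u+\sigma\xi)|^2\le C^d\,\mathbb E(1+|u|+\sigma|\xi|+\sigma|\xi'|)^{2d}\le(Cd)^d.\qquad∎$$

### B.2 Proof of Lemma 3.2

*Part 1.* At fixed $t$, a section of $k^{\rm KE}$ is a sum of bounded functions of single measurements. Sections of $k_q$ therefore have order $q$. Their span is dense in the RKHS. The kernel diagonal is bounded in $z$, so RKHS convergence implies uniform convergence in $z$.

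*Part 2.* The RKHS of $k^{\rm KE}$ consists of the functions (1) with each $g_j$ in the RKHS of $k_g$. Fix $s_0\in S$ and a function $g$ in the latter. By the rank condition, there are $a_j$ with $w_s\sum_ja_je^{\lambda_j(t+s)}=\mathbf 1_{s=s_0}$ for all $s\in S$. Taking $g_j=a_jg$ gives $y(t,z)=g(z_{s_0})$.

The RKHS of a product kernel contains products of functions from the factors. Hence, at time $t$, the RKHS of $k_q$ contains $\prod_{s\in A}k_g(z_s,u_s)$ for all $u_s\in\mathbb R^n$ and $1\le|A|\le q$. These are the sections of a squared exponential kernel on $\mathbb R^{n|A|}$. Their span is dense in $L^2$ of every probability measure (Steinwart and Christmann, 2008, Theorem 4.63). ∎

### B.3 Proof of Theorem 3.3

*Part 1.* Assume $h_{\rm ac}\ne0$. Let $v$ be the spectral projection of $h_{\rm ac}$ onto the frequencies $|\eta|\le K$ at which the density of $\Sigma_{h_{\rm ac}}$ is at most $K$. Then $v$ has zero mean, and $\langle v,h\rangle=\|v\|^2$ increases to $\|h_{\rm ac}\|^2$ as $K\to\infty$. Take $K$ large enough that $v\ne0$.

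Let $\gamma$ be the density of $\Sigma_v$, so that $\gamma\le K\mathbf 1_{[-K,K]}$. For $f\in L^2(\mu)$, the spectral theorem gives

$$\phi(r):=\langle U_rv,f\rangle=\int e^{ir\eta}\psi(\eta)\gamma(\eta)\,d\eta,\qquad\int|\psi|^2\gamma\,d\eta\le\|f\|^2 .$$

By the Sobolev inequality on unit intervals and Plancherel's theorem,

$$\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|\phi|^2\le2\int(|\phi|^2+|\phi'|^2)\,dr\le4\pi K(1+K^2)\|f\|^2 .$$

Apply this to the random $f$ of Lemma B.2 and take expectations. The numbers $b_j=\sup_{r\in[j,j+1]}\beta(U_rv)^2$ are therefore summable. For peak rate at most $\nu$, (4) now gives

$$R_1(t,S)\ge\frac{\|v\|^4}{\|v\|^2+\nu\sum_{j\ge\lfloor t\rfloor}b_j}.$$

This is bounded away from zero, uniformly in $t$ and $S$. Letting $t\to\infty$ and then $K\to\infty$ proves the limit.

*Part 2.* Polynomials are dense in $L^2(\mu)$, and $\|(U_th)_{\rm ac}\|=\|h_{\rm ac}\|$. It therefore suffices to treat $t=0$ and $h=PG$ with $G$ a polynomial.

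Let $\Sigma$ be the image of $\Sigma_h$ under $\eta\mapsto e^{-i\Delta\eta}$. This map preserves singularity and absolute continuity, so the absolutely continuous part of $\Sigma$ has mass $\|h_{\rm ac}\|^2$. For a polynomial $a(w)=\sum_{k\ge0}a_kw^k$, the forecast $\sum_ka_kG(z_{k\Delta})$ has error

$$\int|1-a|^2\,d\Sigma+\operatorname{sd}(G)^2\int_0^{2\pi}|a(e^{i\vartheta})|^2\,\frac{d\vartheta}{2\pi}.\tag{5}$$

Choose a compact Lebesgue-null subset $E$ of the circle that carries all but $\delta$ of the singular part of $\Sigma$. By Fatou's theorem (Hoffman, 1962, Chapter 6), some function $b$ in the disc algebra equals 1 on $E$ and has modulus less than 1 elsewhere on the circle.

Each power $b^j$ is a uniform limit of polynomials, and $b^j\to\mathbf 1_E$ boundedly. The infimum of (5) is thus at most $\Sigma(E^c)\le\|h_{\rm ac}\|^2+\delta$. Let $\delta\to0$. ∎

### B.4 Proof of Theorem 4.1

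By compactness, $\Phi$ extends to a bounded, Lipschitz, holomorphic map on a complex neighbourhood of $\mathbb T\times\Omega$. Its inverse is Lipschitz on $X$.

*Part 1.* Assume $h_{\rm ac}\ne0$, and take $v_m$ from Lemma B.3. Given a bounded $G$, choose $u\in X$ with $\operatorname{Var}G(u+\sigma\xi)\le\operatorname{sd}(G)^2$. By Lemma B.1 with $H=q=1$, the function $g=PG\circ\Phi-PG(u)$ is holomorphic and bounded by $C\operatorname{sd}(G)$ on a fixed complex neighbourhood.

Since $v_m$ has zero mean, Lemma B.3 gives a constant $C_1$ with

$$\beta(U_rv_m)\le C_1(C_1m/r)^m\qquad(r>0,\ m\ge1).$$

For $t\ge eC_1$, take $m=\lfloor t/eC_1\rfloor$. Then $\beta(U_{t+s}v_m)\le C_1e^{-m}t/(t+s)$, so

$$\sum_{s\in S}\beta(U_{t+s}v_m)^2\le C_1^2e^{-2m}\,\nu\sum_{j\ge0}\frac{t^2}{(t+j)^2}\le C_1^2e^{-2m}\,\nu\,(1+t).$$

This is at most $\delta$ once $t\ge C\log(2\nu)$. Finally, $v_m\perp h_{\rm s}$ implies

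$$|\langle v_m,h\rangle|\ge\|h_{\rm ac}\|(\|h_{\rm ac}\|-\delta),\qquad\|v_m\|\le\|h_{\rm ac}\|+\delta.\tag{6}$$

For small $\delta$, (4) proves the claim.

*Part 2.* We may assume $h=PG$ with $G$ a polynomial. The measure $\Sigma_h$ has no mass in $(0,\omega_-)$, and we exploit this gap. Put $\eta_0=\omega_-/2$ and $\zeta=\eta-\eta_0$, so that $\Sigma_h$ is carried by $E=\{|\zeta|\ge\eta_0\}$.

*Step 1: a rational transfer function.* Choose a compactly supported Lipschitz function $0\le\chi\le1$ with $\int|1-\chi(\zeta)|^2\,d\Sigma_h\le\delta^2$. The function

$$u\mapsto\chi(1/u)\,e^{it(\eta_0+1/u)},\qquad|u|\le1/\eta_0,$$

vanishes near $u=0$ and is $C(1+t)$-Lipschitz. Apply (J) and subtract the constant term. This gives $Q(u)=\sum_{j=1}^m\gamma_ju^j$, with $m\le C(1+t)$ and $|\gamma_j|\le C^m$, such that

$$|Q(1/\zeta)-\chi(\zeta)e^{it\eta}|\le\delta\quad\text{on }E.$$

*Step 2: finite memory.* Let $\ell=9/\eta_0$. Let $\psi(s)$ be the probability that a sum of $B$ independent uniform variables on $[0,\ell]$ exceeds $s$. Then

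$$\int_0^\infty\psi(s)e^{-i\zeta s}\,ds=\frac{1-b(\zeta)^B}{i\zeta},\qquad b(\zeta)=\frac{1-e^{-i\zeta\ell}}{i\zeta\ell}.$$

On the complex disc of radius $1/\ell$ around any real $\zeta$ with $|\zeta|\ge\eta_0$, we have $|b|\le(1+e)/8<1/2$. Apply $(i\partial_\zeta)^{j-1}/(j-1)!$ and use Cauchy's estimate to obtain

$$\Big|\int_0^\infty\psi(s)\frac{s^{j-1}}{(j-1)!}e^{-i\zeta s}\,ds-(i\zeta)^{-j}\Big|\le\ell^j2^{-B}\quad\text{on }E.$$

Define

$$a(s)=e^{i\eta_0s}\psi(s)\sum_{j=1}^m\gamma_j\,i^j\frac{s^{j-1}}{(j-1)!},\qquad\hat a(\eta)=\int_0^\infty a(s)e^{-i\eta s}\,ds .$$

With $B=\lceil Cm\rceil$, we get $|\hat a(\eta)-Q(1/\zeta)|\le C^m2^{-B}\le\delta$ on $E$. The spectral theorem then gives

$$\Big\|U_th-\int_0^\infty a(s)U_{-s}h\,ds\Big\|=\Big(\int|e^{it\eta}-\hat a(\eta)|^2\,d\Sigma_h\Big)^{1/2}=O(\delta).$$

The filter $a$ vanishes beyond $B\ell\le Cm$. On $[0,\infty)$, both $|a|$ and its Lipschitz constant are at most $C^m$.

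*Step 3: sampling.* Take $\hat y=\nu^{-1}\sum_{s\in S}a(s)G(z_s)$. If $t\le c\log\nu$ and $\nu$ is large, then $B\ell\le\log\nu$. The conditional mean is then the full Riemann sum of $\int a(s)h(F_{-s}x)\,ds$.

The function $s\mapsto h(F_{-s}x)$ is bounded and Lipschitz, uniformly in $x$, so the quadrature error is at most $C^m/\nu$. The conditional variance is also at most $C^m/\nu$. For small $c$ and large $\nu$, both are at most $\nu^{-1/2}$. By (2), the error is at most $\varepsilon$. ∎

### B.5 Proof of Theorem 5.1

*Part 1.* Assume $h_{\rm ac}\ne0$. It suffices to consider forecasts with error at most $\|h\|^2$. By (2), these satisfy $\|M\|\le2\|h\|$ and $\int V\,d\mu\le\|h\|^2$.

In the notation of Lemma B.1,

$$M(\theta,\omega)=\tilde M\big((\Phi(\theta-\omega s,\omega))_{s\in S}\big).$$

Let $0<\kappa\le1$ and $\rho=c\kappa/\tau$. Moving $\omega$ by a complex amount less than $\rho$ moves each $\Phi(\theta-\omega s,\omega)$ by at most $\sigma\kappa$. Hence Lemma B.3 applies to $g=M$ with

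$$W=|M|+A\sqrt V,\qquad A=\min\{e^{H\kappa^2/2},(He^{\kappa^2})^{q/2}\}.$$

Since $\|W\|\le3A\|h\|$, it gives

$$|\langle U_tv_m,M\rangle|\le CA\Big(\frac{Cm\tau}{\kappa t}\Big)^m .$$

We make two choices of parameters.

- With $\kappa=H^{-1/2}$ and $m=1$, we have $A\le e^{1/2}$. The bound is at most $\delta$ when $t\ge C\tau\sqrt H$.
- With $\kappa=1$ and $m=\lceil q\log(eH)\rceil$, we have $A\le e^{m/2}$. The bound is at most $\delta$ when $t\ge C\tau q\log(eH)$.

In either case, $\|U_th-M\|\ge(|\langle v_m,h\rangle|-\delta)/\|v_m\|$. For small $\delta$, (2) and (6) finish the proof.

For parts 2 and 3, we may assume $h=\sum_{|k|\le K}c_k(\omega)e^{ik\theta}$ with polynomials $c_k$.

*Part 2.* Let $L\ge1$ be an integer and $t\le L\tau/2$. Write $t=Lj\Delta+r$, with an integer $0\le j\le H/2$ and $0\le r<L\Delta\le L$. For $1\le l\le I:=\lfloor H/(4L+4)\rfloor$, define the lags

$$s_l=Ll\Delta,\qquad s_l'=((L+1)l+j)\Delta .$$

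They lie in $S$ and satisfy $s_l\ne s_l'$ and $Ls_l'-(L+1)s_l=Lj\Delta$. Consequently, for every $l$,

$$h(F_tx)=\sum_{|k|\le K}\phi_k(F_{-s_l}x)\,\psi_k(F_{-s_l'}x),$$

where $\phi_k=c_k(\omega)e^{ik\omega r}e^{ik(L+1)\theta}$ and $\psi_k=e^{-ikL\theta}$.

These functions are bounded by $C$ and are $CL$-Lipschitz on $X$. Let $G_k$ and $G_k'$ be the corresponding polynomials from Lemma B.4, and set

$$\hat y=\frac1I\sum_{l=1}^I\sum_{|k|\le K}G_k(z_{s_l})\,G_k'(z_{s_l'}).$$

This forecast has order 2, and its conditional bias is $O(\delta)$. Each pair of lags meets at most two other pairs. The conditional variance is therefore at most $(CL)^{CL}/I$. For $L=\lfloor c\log H/\log\log H\rfloor$ with small $c$, this tends to zero as $H\to\infty$.

*Part 3.* Put $L=\max\{1,\lceil t/\tau\rceil\}$ and $\ell=t/L\le\tau$. Then $h(F_tx)=Y(x,F_{-\ell}x)$, where

$$Y(u,u')=h\big((L+1)\theta(u)-L\theta(u'),\,\omega(u)\big)$$

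is bounded by $C$ and is $CL$-Lipschitz on $X\times X$.

Extend $Y$ to a compactly supported function on $\mathbb R^{2n}$ with bounds of the same order. Convolve it, at scale $1/m$, with a Schwartz function of integral 1 whose Fourier transform is supported in $[-1,1]^{2n}$. With $m=CL/\delta$, we obtain

$$Q(u)=\int_{[-m,m]^{2n}}\hat Q(\eta)e^{i\eta\cdot u}\,d\eta,\qquad|Q-Y|\le\delta .$$

Bernstein's inequality gives $|\partial^\alpha Q|\le C_0m^{|\alpha|}$, with $C_0$ independent of $L$ and $\delta$.

For the moment, allow repeated lags with independent noise. Take $I=\lfloor H/2\rfloor$ measurements at lag $0$ and $I$ at lag $\ell$. Pairing them gives vectors $Z_1,\dots,Z_I$ that, given $x$, are independent with law $\mathcal N(u,\sigma^2I_{2n})$, where $u=(x,F_{-\ell}x)$.

Let $r=\lfloor q/2\rfloor$. For each $r$-element set $A\subset\{1,\dots,I\}$, let $\bar Z_A$ be the corresponding sample mean, and define

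$$T_A=\int\hat Q(\eta)\exp\Big(i\eta\cdot\bar Z_A+\frac{\sigma^2|\eta|^2}{2r}\Big)\,d\eta .$$

The average $\hat y$ of all $T_A$ has order $2r\le q$ and conditional mean $Q(u)$. If $|A\cap B|=J$, a Gaussian calculation conditional on $x$ gives

$$\mathbb E\,T_A\overline{T_B}=\iint\hat Q(\eta)\overline{\hat Q(\eta')}\,e^{i(\eta-\eta')\cdot u}\,e^{\sigma^2J\eta\cdot\eta'/r^2}\,d\eta\,d\eta'=\sum_\alpha\frac{(\sigma^2J/r^2)^{|\alpha|}}{\alpha!}\,|\partial^\alpha Q(u)|^2 .$$

The term $\alpha=0$ is $|Q(u)|^2$. So the covariance is at most $C_0^2(e^{bJ}-1)$, where $b=2n\sigma^2m^2/r^2$.

For independent uniform choices of $A$ and $B$, the overlap $J$ is hypergeometric. Expectations of convex functions of $J$ are at most their binomial counterparts (Hoeffding, 1963, Theorem 4). Hence

$$V\le C_0^2\Big[\Big(1+\frac rI(e^b-1)\Big)^r-1\Big]\le C_0^2\Big[\exp\Big(\frac{r^2}{I}(e^b-1)\Big)-1\Big].$$

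If $b\le\delta\log(1+I/r^2)$, then $e^b-1\le\delta I/r^2$, and so $V=O(\delta)$. Since $r\ge q/3$ and $I/r^2\ge H/q^2$, this condition holds whenever

$$L\le c\,q\sqrt{\log(1+H/q^2)} .$$

The right side increases with $q$, and it tends to infinity with $H$ already for $q=2$. As $L\le1+t/\tau$, the condition follows from the hypotheses after adjusting the constants. Choose $\delta$ so that the error is below $\varepsilon/2$.

Finally, $\hat y$ is a bounded continuous function of the measurements. By dominated convergence, the repeated lags can be moved to distinct nearby points of $[0,\tau]$ while the error stays below $\varepsilon$. If $H$ is odd, add one unused lag. ∎
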